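# Uniform Lyndon Interpolation for K5: A Short Constructive Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the modal logic K5 has the uniform Lyndon interpolation property (ULIP), including the stronger version for layered sequents established by van der Giessen, Jalali, and Kuznets. The interpolant with respect to a literal is an explicit expression of modal depth at most two and at most exponential size. It is obtained by guessing which modal subformulas are true and then forgetting the literal propositionally. Its correctness is checked on one model, made of at most two copies of each world. The construction also yields the ULIP for KD5, K45, KD45, KB5, and S5.

## 1 Introduction

A logic has the uniform interpolation property if an interpolant for an implication can be chosen knowing only one side of the implication and the atoms to be avoided. Pitts [12] proved this for intuitionistic logic by proof search, and Visser [13] treated several modal logics by bisimulations. The uniform Lyndon interpolation property (ULIP), introduced by Kurahashi [5], also keeps track of polarities. It allows one to avoid a single literal while retaining its negation.

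We know of two proofs of the ULIP for K5. Kurahashi [5] derives it from two other theorems: local tabularity, due to Nagle and Thomason [10], and Lyndon interpolation, which Kuznets [7] proved using labelled sequent calculi. The resulting interpolant is the conjunction of all suitable consequences of a formula, up to equivalence. Van der Giessen, Jalali, and Kuznets [4] give a constructive proof of a stronger statement, the *bisimulation layered-sequent uniform interpolation property* (BLUIP). They develop a terminating calculus and extend its proof search with two further rules and two bookkeeping parameters. Since some recursive calls do not return interpolants, their correctness proof has to look across several calls at once.

In this paper, we prove the BLUIP for K5 using no calculus, no local tabularity, and no earlier interpolation theorem. The only result we import is the completeness of K5 for models consisting of a root and a cluster. In such a model, a formula $\Box\psi$ or $\Diamond\psi$ has one truth value at the root and one on the whole cluster. Once these values are guessed, only propositional conditions on worlds remain (Lemma 7), and the literal can be forgotten in each condition separately. To verify this, we double every world and discard the copies and arrows that violate the guessed boxes (Theorem 14). Small changes give explicit uniform Lyndon interpolants for KD5, K45, KD45, KB5, and S5 (Corollary 15). Constructions for these five logics were left to future work in [4].

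The general plan of forgetting inside a disjunctive normal form is not new. The closest instance is the forgetting of atoms in S5 by Bienvenu, Fargier, and Marquis [1], based on a depth-one normal form that goes back to Wajsberg [14]. Related arguments were given for the $\mu$-calculus in [2] and for multi-agent K45, KD45, and S5 in [3]. Our propositional step is a variant of the literal forgetting of Lang, Liberatore, and Marquis [8], and the idea of copying worlds is used in [4]. Products of models give another semantic route to the ULIP, which Kurahashi [6] applies to S5 and other extensions of S4. Our contribution is a two-level normal form that accommodates both labels and the non-transitive root of a K5-model, together with its verification by two copies.

## 2 Preliminaries

A *literal* is an atom $p$ or its negation $\overline p$. Formulas are built from literals, $\top$, and $\bot$ by $\wedge$, $\vee$, $\Box$, and $\Diamond$. The negation $\overline\varphi$ is the De Morgan dual of $\varphi$, and $\varphi\to\psi$ stands for $\overline\varphi\vee\psi$. The set of literals occurring in $\varphi$ is $\mathsf{Lit}(\varphi)$; for instance, $\mathsf{Lit}(\overline p)=\{\overline p\}$. Empty conjunctions are $\top$.

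A formula is *propositional* if it contains neither $\Box$ nor $\Diamond$, and *modal* if it has the form $\Box\psi$ or $\Diamond\psi$. All connectives are monotone, so weakening a subformula weakens the whole formula. We refer to this fact as *monotonicity*.

K5 is the least normal modal logic containing $\Diamond p\to\Box\Diamond p$. The logics KD5, K45, KD45, KB5, and S5 add to it the usual axioms $\mathsf d$; $\mathsf 4$; $\mathsf d$ and $\mathsf 4$; $\mathsf b$; and $\mathsf t$, respectively. Below, $\mathsf L$ is one of these six logics. In a Kripke model $\mathcal M=(W,R,V)$, we write $R(w)$ for the set of successors of $w$.

**Definition 1 (Models).** A *K5-model* is a finite Kripke model with $W=\{\rho\}\sqcup C$ such that

- $R(w)=C$ for every $w\in C$;
- $R(\rho)\subseteq C$, and $R(\rho)\neq\varnothing$ unless $C=\varnothing$.

We call $\rho$ the *root* and $C$ the *cluster*. A K5-model is a *KD5-model* if $C\ne\varnothing$, a *K45-model* if $R(\rho)=C$, and a *KD45-model* if both hold. An *S5-model* is a finite model with $R=W\times W$ and any world chosen as its root. A *KB5-model* is an S5-model or a single irreflexive world.

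**Theorem 2 ([9, 11]).** $\vdash_{\mathsf L}\varphi$ *iff $\varphi$ is true at the root of every $\mathsf L$-model.*

**Definition 3 (ULIP).** A formula $\theta$ is a *uniform Lyndon interpolant* of $\varphi$ with respect to a literal $\ell$ in $\mathsf L$ iff

1. $\mathsf{Lit}(\theta)\subseteq\mathsf{Lit}(\varphi)\setminus\{\ell\}$;
2. $\vdash_{\mathsf L}\theta\to\varphi$;
3. $\vdash_{\mathsf L}\psi\to\varphi$ implies $\vdash_{\mathsf L}\psi\to\theta$ whenever $\ell\notin\mathsf{Lit}(\psi)$.

The logic $\mathsf L$ has the *ULIP* iff such a $\theta$ exists for all $\varphi$ and $\ell$.

Finitely many literals can be removed one after another. In particular, removing $p$ and $\overline p$ gives ordinary uniform interpolation.

## 3 Layered Sequents

The next two definitions come from [4]. They are needed only to state the BLUIP. A reader interested in the ULIP for K5 alone may take $\bullet$ to be the only label.

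**Definition 4 (Layered sequents).** A *layered sequent* for K5 has the form
$$\mathcal G=\Gamma,[\Sigma_1],\dots,[\Sigma_m],[[\Pi_1]],\dots,[[\Pi_k]],$$
where $m\ge1$ if $k\geq1$. Its *components* $\Gamma$, $\Sigma_i$, and $\Pi_j$ are finite, possibly empty multisets of formulas, with *labels* $\bullet$, $\bullet i$, and $j$, respectively. An *interpretation* of $\mathcal G$ into a K5-model $\mathcal M$ is a map $\mathcal I$ from these labels to worlds such that
$$\mathcal I(\bullet)=\rho,\qquad \mathcal I(\bullet i)\in R(\rho),\qquad \mathcal I(j)\in C\setminus R(\rho).$$
We write $\mathcal M,\mathcal I\vDash\mathcal G$ iff, for some label $\sigma$, some formula of component $\sigma$ is true at $\mathcal I(\sigma)$.

**Definition 5 (Multiformulas).** *Multiformulas* are built from labelled formulas $\sigma:\varphi$ by conjunction and disjunction. We put $\mathcal M,\mathcal I\vDash\sigma:\varphi$ iff $\mathcal M,\mathcal I(\sigma)\vDash\varphi$, and read the connectives classically. The negation $\overline T$ of a multiformula $T$ is obtained by negating each formula and exchanging the two connectives.

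Fix a layered sequent $\mathcal G$. Let $\varphi_\sigma$ be the conjunction of the negations of the formulas in component $\sigma$. Then
$$\mathcal M,\mathcal I\nvDash\mathcal G\quad\text{iff}\quad \mathcal M,\mathcal I(\sigma)\vDash\varphi_\sigma\ \text{ for every label }\sigma. \tag{1}$$

Let $S$ be the set of all modal subformulas of the formulas $\varphi_\sigma$. For $Y\subseteq S$ and a subformula $\psi$ of some $\varphi_\sigma$, obtain the propositional formula $\psi^Y$ by replacing each outermost modal subformula of $\psi$ with $\top$ if it belongs to $Y$, and with $\bot$ otherwise.

In the following definition, $X$ is a guess at the members of $S$ that are true at the root, and $Y$ is a guess at those true on the cluster.

**Definition 6 (Terms).** For $X,Y\subseteq S$, let
$$\beta=\bigwedge_{\Box\psi\in Y}\psi^Y,\qquad\qquad \alpha=\beta\wedge\bigwedge_{\Box\psi\in X}\psi^Y,$$
$$\gamma_\bullet=\varphi_\bullet^X,\qquad \gamma_{\bullet i}=\alpha\wedge\varphi_{\bullet i}^Y,\qquad \gamma_j=\beta\wedge\varphi_j^Y.$$
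The *term* $T_{X,Y}$ is the conjunction of the following labelled formulas:

- **(T1)** $\sigma:\gamma_\sigma$ for each label $\sigma$ of $\mathcal G$;
- **(T2)** $\bullet:\Box\alpha$, and $\bullet:\Diamond(\alpha\wedge\psi^Y)$ for each $\Diamond\psi\in X$;
- **(T3)** $\bullet:\Box\Box\beta$, and $\bullet:\Box\Diamond(\beta\wedge\psi^Y)$ for each $\Diamond\psi\in Y$.

Each of these consists of a label, at most two modal operators, and a propositional formula, which we call its *kernel*.

In a K5-model, (T3) says that $\beta$ holds throughout $C$ and that, unless $C=\varnothing$, each of the formulas $\beta\wedge\psi^Y$ holds somewhere in $C$.

**Lemma 7 (Normal form).** *For every interpretation $\mathcal I$ of $\mathcal G$ into a K5-model $\mathcal M$,*
$$\mathcal M,\mathcal I\nvDash\mathcal G\quad\text{iff}\quad\mathcal M,\mathcal I\vDash T_{X,Y}\ \text{ for some }X,Y\subseteq S.$$

*Proof.* ($\Rightarrow$) Let $X$ consist of the members of $S$ true at $\rho$, and $Y$ of those true throughout $C$. All worlds of $C$ have the same successors, so the members of $S\setminus Y$ are false throughout $C$. Hence each subformula $\psi$ agrees with $\psi^X$ at $\rho$ and with $\psi^Y$ on $C$.

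The boxes in $Y$ and $X$ therefore make $\beta$ true throughout $C$ and $\alpha$ true throughout $R(\rho)$. Each diamond in $X$ has a witness in $R(\rho)$, and each diamond in $Y$ has a witness in $C$ unless $C=\varnothing$. This gives (T2) and (T3), and (T1) follows from (1).

($\Leftarrow$) We show by induction on the subformula $\psi$ that $\psi^Y$ implies $\psi$ at every $w\in C$. The propositional cases are immediate, and for $\psi\in S\setminus Y$ we have $\psi^Y=\bot$. If $\psi=\Box\chi\in Y$, then (T3) makes $\chi^Y$ true throughout $C$. If $\psi=\Diamond\chi\in Y$, then (T3) makes $\chi^Y$ true somewhere in $C$. In both cases, the induction hypothesis and $R(w)=C$ show that $\psi$ is true at $w$.

Since $R(\rho)\subseteq C$, it now follows from (T2) that every member of $X$ is true at $\rho$. By monotonicity, $\varphi_\bullet^X$ implies $\varphi_\bullet$ at $\rho$. Thus (T1) yields the right-hand side of (1). ∎

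## 4 Uniform Lyndon Interpolation

From now on, fix a literal $\ell$.

**Definition 8 (Bisimilarity [4, 5]).** An *$\ell$-bisimulation* between $\mathcal M=(W,R,V)$ and $\mathcal M'=(W',R',V')$ is a nonempty relation $Z\subseteq W\times W'$ such that, whenever $wZw'$:

- **literals:** $w'$ has the valuation of $w$, except that $\ell$ may be true at $w$ and false at $w'$;
- **forth:** each $v\in R(w)$ has some $v'\in R'(w')$ with $vZv'$;
- **back:** each $v'\in R'(w')$ has some $v\in R(w)$ with $vZv'$.

We write $(\mathcal M',w')\le_\ell(\mathcal M,w)$ iff $wZw'$ for some such $Z$. We write $(\mathcal M',\mathcal I')\le_\ell(\mathcal M,\mathcal I)$ iff one such $Z$ satisfies $\mathcal I(\sigma)\,Z\,\mathcal I'(\sigma)$ for all labels $\sigma$.

**Definition 9 (BLUIP [4]).** A multiformula $A$ is a *BLU interpolant* of $\mathcal G$ with respect to $\ell$ iff the following hold for every interpretation $\mathcal I$ of $\mathcal G$ into a K5-model $\mathcal M$:

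- **(i)** $\mathsf{Lit}(A)\subseteq\mathsf{Lit}(\mathcal G)\setminus\{\ell\}$, and all labels of $A$ are labels of $\mathcal G$;
- **(ii)** if $\mathcal M,\mathcal I\vDash A$, then $\mathcal M,\mathcal I\vDash\mathcal G$;
- **(iii)** if $\mathcal M,\mathcal I\nvDash A$, then there is an interpretation $\mathcal I'$ of $\mathcal G$ into a K5-model $\mathcal M'$ such that $(\mathcal M',\mathcal I')\le_\ell(\mathcal M,\mathcal I)$ and $\mathcal M',\mathcal I'\nvDash\mathcal G$.

The *BLUIP* for K5 states that such an $A$ exists for all $\mathcal G$ and $\ell$.

The passage from bisimulations to interpolants is standard. We include it for completeness.

**Lemma 10.** *Let $\mathsf{Lit}(\theta)\subseteq\mathsf{Lit}(\varphi)\setminus\{\ell\}$. Suppose that for every $\mathsf L$-model $\mathcal M$ with root $\rho$:*

- **(a)** *if $\theta$ is true at $\rho$, then so is $\varphi$;*
- **(b)** *if $\theta$ is false at $\rho$, then $\varphi$ is false at the root $\rho'$ of some $\mathsf L$-model $\mathcal M'$ with $(\mathcal M',\rho')\le_\ell(\mathcal M,\rho)$.*

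*Then $\theta$ is a uniform Lyndon interpolant of $\varphi$ with respect to $\ell$ in $\mathsf L$. In particular, the BLUIP for K5 implies the ULIP for K5.*

*Proof.* By (a) and Theorem 2, $\vdash_{\mathsf L}\theta\to\varphi$. Let $\ell\notin\mathsf{Lit}(\psi)$. For any $\ell$-bisimulation $Z$ and any $wZw'$, the truth of $\psi$ passes from $w$ to $w'$. This follows by induction on $\psi$, using **literals** in the base case, **forth** for $\Diamond$, and **back** for $\Box$. If $\nvdash_{\mathsf L}\psi\to\theta$, then the root of some $\mathsf L$-model satisfies $\psi$ and refutes $\theta$. By (b), the root of some $\mathsf L$-model satisfies $\psi$ and refutes $\varphi$. Hence $\nvdash_{\mathsf L}\psi\to\varphi$.

For the last claim, take a BLU interpolant of the sequent $\varphi$ and erase its only label $\bullet$. ∎

It remains to construct BLU interpolants. Terms are built from the negations of the formulas in $\mathcal G$, so the literal to be removed from them is $\overline\ell$.

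**Definition 11 (Copying and forgetting).** Every world $w$ has two distinct *copies*: $w^0$ carries the valuation of $w$, and $w^1$ carries that valuation with $\ell$ made false. For propositional $\chi$, let $\chi(a,b)$ be the result of simultaneously replacing $\ell$ with $a$ and $\overline\ell$ with $b$. Define
$$\exists\chi\;=\;\chi(\bot,\top)\vee\chi(\ell,\bot).$$

**Lemma 12.** *Let $\chi$ be propositional. Then $\mathsf{Lit}(\exists\chi)\subseteq\mathsf{Lit}(\chi)\setminus\{\overline\ell\}$, and $\exists\chi$ is true at $w$ iff some copy of $w$ satisfies $\chi$. In particular, $\chi$ implies $\exists\chi$.*

*Proof.* The inclusion is clear. The first disjunct is true at $w$ iff $w^1$ satisfies $\chi$. If the second is true at $w$, then $w^0$ satisfies $\chi$ by monotonicity. Conversely, if $w^0$ satisfies $\chi$, then the first disjunct holds when $\ell$ is false at $w$, and the second when $\ell$ is true at $w$. ∎

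Let $T^\exists_{X,Y}$ be the result of replacing each kernel $\chi$ of $T_{X,Y}$ with $\exists\chi$. Our interpolant is
$$A_\ell(\mathcal G)\;=\;\bigwedge_{X,Y\subseteq S}\overline{T^\exists_{X,Y}}. \tag{2}$$

**Example 13.** We recompute the example of [4], where $\mathcal G=\overline p\vee\Diamond\Diamond(p\vee q)$ and $\ell=p$. Here $\varphi_\bullet=p\wedge\Box\Box\chi$ with $\chi=\overline p\wedge\overline q$, and $S=\{\Box\Box\chi,\Box\chi\}$. The multiformula $T^\exists_{X,Y}$ is unsatisfiable unless $\Box\Box\chi\in X$, so assume this.

If $\Box\chi\in Y$, then $\alpha\equiv\beta\equiv\chi$ and $\exists\chi\equiv\overline q$. So $T^\exists_{X,Y}$ is equivalent to $\bullet:p\wedge\Box\Box\overline q$ in K5-models. If $\Box\chi\notin Y$, then $\alpha\equiv\bot$, and $T^\exists_{X,Y}$ implies the stronger $\bullet:p\wedge\Box\bot$. Hence $A_p(\mathcal G)$ is equivalent to $\bullet:\overline p\vee\Diamond\Diamond q$, as found in [4].

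**Theorem 14.** *The logic K5 has the BLUIP and, therefore, the ULIP. Specifically, $A_\ell(\mathcal G)$ is a BLU interpolant of $\mathcal G$ with respect to $\ell$. If $\mathcal G$ has length $n$ and $s$ modal subformulas, then $A_\ell(\mathcal G)$ has modal depth at most two and length $O(4^s n^3)$.*

*Proof.* **BLUIP(i).** Every literal of $T_{X,Y}$ is the negation of a literal of $\mathcal G$. By Lemma 12, passing to $T^\exists_{X,Y}$ removes $\overline\ell$ and introduces no literal. Negating gives the required inclusion. Only labels of $\mathcal G$ are used.

**BLUIP(ii).** If $\mathcal M,\mathcal I\nvDash\mathcal G$, then some $T_{X,Y}$ is true by Lemma 7. By Lemma 12 and monotonicity, $T^\exists_{X,Y}$ is true as well. Hence $\mathcal M,\mathcal I\nvDash A_\ell(\mathcal G)$.

**BLUIP(iii).** Let $\mathcal M,\mathcal I\nvDash A_\ell(\mathcal G)$, and fix $X,Y$ with $\mathcal M,\mathcal I\vDash T^\exists_{X,Y}$. By Lemma 12, this means the following.

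- **(E1)** Each $\mathcal I(\sigma)$ has a copy satisfying $\gamma_\sigma$. Choose one and call it $\mathcal I'(\sigma)$.
- **(E2)** Every world of $R(\rho)$ has a copy satisfying $\alpha$. For each $\Diamond\psi\in X$, some world of $R(\rho)$ has a copy satisfying $\alpha\wedge\psi^Y$.
- **(E3)** Every world of $C$ has a copy satisfying $\beta$. For each $\Diamond\psi\in Y$, some world of $C$ has a copy satisfying $\beta\wedge\psi^Y$, unless $C=\varnothing$.

Let $\mathcal M'$ have the root $\rho'=\mathcal I'(\bullet)$ and the cluster $C'$, where
$$
\begin{aligned}
C'&=\{x \mid x\text{ is a copy of a world of }C\text{ and satisfies }\beta\},\\
R'(\rho')&=\{x \mid x\text{ is a copy of a world of }R(\rho)\text{ and satisfies }\alpha\},
\end{aligned}
$$
and $R'(x)=C'$ for $x\in C'$. Each copy keeps its valuation from Definition 11.

*$\mathcal M'$ is a K5-model.* We have $R'(\rho')\subseteq C'$ because $\alpha$ implies $\beta$. If $C'\neq\varnothing$, then $C\neq\varnothing$, so $R(\rho)\ne\varnothing$, and (E2) gives $R'(\rho')\ne\varnothing$.

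*$\mathcal I'$ is an interpretation.* The world $\mathcal I'(\bullet i)$ is a copy of a world of $R(\rho)$ and satisfies $\alpha$, so it lies in $R'(\rho')$. The world $\mathcal I'(j)$ is a copy of a world of $C\setminus R(\rho)$ and satisfies $\beta$, so it lies in $C'\setminus R'(\rho')$.

*$(\mathcal M',\mathcal I')\le_\ell(\mathcal M,\mathcal I)$.* Let $Z$ relate each world of $\mathcal M$ to those of its copies that belong to $\mathcal M'$. Then $\mathcal I(\sigma)\,Z\,\mathcal I'(\sigma)$ for all $\sigma$. The conditions **literals** and **back** hold by construction. The condition **forth** follows from the first sentence of (E2) at the root, and from the first sentence of (E3) on the cluster.

*$\mathcal M',\mathcal I'\nvDash\mathcal G$.* By Lemma 7, it suffices to check $T_{X,Y}$. The choice of $\mathcal I'$ gives (T1). By construction, $\alpha$ holds throughout $R'(\rho')$ and $\beta$ throughout $C'$. The witnesses provided by (E2) satisfy $\alpha$, so they lie in $R'(\rho')$. Those provided by (E3) satisfy $\beta$, so they lie in $C'$; if $C=\varnothing$, then $C'=\varnothing$ and none are needed. Thus (T2) and (T3) hold too.

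This proves the BLUIP, and the ULIP follows by Lemma 10. Finally, there are $4^s$ terms, each of modal depth two and with $O(n)$ kernels of length $O(n^2)$. Applying $\exists$ changes lengths by at most a constant factor. ∎

**Corollary 15.** *The logics KD5, K45, KD45, KB5, and S5 have the ULIP. In each of them, a formula of length $n$ with $s$ modal subformulas has, for each literal, an explicit uniform Lyndon interpolant of modal depth at most two and length $O(4^sn^3)$.*

*Proof.* Given $\varphi$, define three formulas by erasing all labels:

- $\theta_1$ from $A_\ell(\varphi)$;
- $\theta_2$ from $A_\ell(\varphi)$ with the conjunction in (2) restricted to $X=Y$;
- $\theta_3$ from $A_\ell([\varphi])$, where the sequent $[\varphi]$ has an empty component $\bullet$ and the formula $\varphi$ in component $\bullet1$.

The literal condition and the bounds are inherited from Theorem 14. We check (a) and (b) of Lemma 10.

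**KD5.** Take $\theta_1$. The construction of $\mathcal M'$ gives $C'\ne\varnothing$ whenever $C\neq\varnothing$, so the proof for K5 applies.

**K45 and KD45.** Take $\theta_2$. In a K45-model, the direction ($\Rightarrow$) of Lemma 7 holds with $X=Y$: the two sets chosen there coincide if $C\ne\varnothing$, and $Y$ is irrelevant if $C=\varnothing$. This gives (a), as in BLUIP(ii). For (b), note that $X=Y$ makes $\alpha$ and $\beta$ equivalent, so $R(\rho)=C$ yields $R'(\rho')=C'$. Again, $C\neq\varnothing$ yields $C'\ne\varnothing$.

**S5.** Take $\theta_3$. Given an S5-model with set of worlds $C$ and root $w$, add a new world $\rho$ with the valuation of $w$ and $R(\rho)=C$. This is a K5-model $\mathcal M$. Put $\mathcal I(\bullet)=\rho$ and $\mathcal I(\bullet1)=w$. The worlds $\rho$ and $w$ have the same valuation and the same successors, so they satisfy the same formulas. Hence $\theta_3$ is true at $w$ iff $\mathcal M,\mathcal I\vDash A_\ell([\varphi])$, and (a) follows from BLUIP(ii). For (b), take $\mathcal M'$, $\mathcal I'$, and $Z$ from BLUIP(iii). The cluster $C'$ with root $\mathcal I'(\bullet1)$ is an S5-model whose root refutes $\varphi$, and $Z\cap(C\times C')$ is the required $\ell$-bisimulation.

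**KB5.** Take $(\Box\bot\wedge\theta_1)\vee(\Diamond\top\wedge\theta_3)$. In an S5-model this is equivalent to $\theta_3$, so the previous case applies. At a single irreflexive world it is equivalent to $\theta_1$, and the model $\mathcal M'$ of Theorem 14 is again a single irreflexive world. ∎

## 5 Conclusion

We proved the BLUIP and the ULIP for K5 from the shape of its models, using one normal-form lemma and one copying construction. The interpolant (2) is computed from the syntax of the sequent by substitutions and Boolean and modal connectives, with no proof search or validity tests. As in [4], its correctness is verified semantically. The same construction gives the ULIP for KD5, K45, KD45, KB5, and S5.

Our argument bypasses the layered sequent calculi of [4], so it does not reprove their completeness or the associated decision procedures. It depends on every modal formula having at most two truth values to be guessed, one at the root and one on the cluster. For logics without a similarly simple semantics, proof-theoretic methods may well remain the better tool.
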